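# A SHORT PROOF OF THE OPTIMAL CONVERGENCE RATES IN SIGNAL RECOVERY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hall (1990) determined the rates at which partial Fourier inversion restores an image with polynomially decaying spectrum from out-of-focus blur or motion blur, and stated that in Gaussian noise no method does better. We give a short, self-contained proof. The upper and lower bounds both come from comparing two explicit functions of frequency, and their pointwise minimum supplies the test image. We obtain Hall's upper bounds, with misprints corrected, and the exact order of the Gaussian minimax risk throughout his asymptotic model. This proves his lower bounds whenever they are true, in particular whenever the noise variance per pixel stays away from zero. They can fail when that variance decreases quickly. The argument also shows that in Gaussian noise, for any even summable point-spread function, a suitable partial Fourier inversion is minimax to within a factor of 4.

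*Key words and phrases.* Deconvolution, hyperrectangle, minimax risk, motion blur, spectral cut-off.

## 1. Introduction and results

### 1.1. Introduction and summary

An image $t$ is blurred by a known convolution and recorded with noise. Partial Fourier inversion undoes the blur on a chosen set of frequencies and discards the others. The main result of Hall (1990), his Theorems 1 and 2, is that this method attains the optimal pointwise rate of convergence for two standard kinds of blur.

The longest part of his proof is the lower bound for motion blur. It is reduced to a constrained maximisation over spectra, then to one over sequences, and the latter is treated in three ranges of image smoothness, each with two subcases. The upper bound is optimised separately in each range.

Our proof needs none of these maximisations. Suppose the aim is a root mean squared error of order $r$. Discarding a frequency incurs bias $w$, the largest amplitude an image can have there. Retaining it incurs a variance, which we write as $rV$. So the least that a frequency can cost, in units of bias, is
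$$f=\min(w,V).$$
Now regard $f$ as the spectrum of an image. The inequality $f\le w$ makes this image admissible. The inequality $f\le V$ bounds its signal-to-noise ratio after blurring by $r^{-1}\int f$. Its value at the origin is $\int f$. Thus if $\int f$ is of order $r$, an error of order $r$ is both attainable and unavoidable. For motion blur, checking this comes down to the identity $\int_0^\infty\min(1,\varepsilon^2/u^2)\,du=2\varepsilon$, whatever the smoothness of the image.

Sections 1.2–1.4 set out the model, Section 1.5 states the results and Section 1.6 discusses earlier work. Section 2 contains the proofs.

### 1.2. Image models

An image is a real, square-summable function $t$ on $\mathbf Z^d$, with Fourier transform $\tau(\theta)=\sum_j t(j)e^{ij^T\theta}$ in $L^2((-\pi,\pi)^d)$. The fineness of the pixel grid is measured by $n$. We use the rescaled frequency $x=n\theta$, which ranges over $Q=(-n\pi,n\pi)^d$. Integrals written without a differential are with respect to $(2\pi)^{-d}dx$.

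For $a>d$ and $A>0$, Hall's class of images is
$$\mathscr C=\{t:\ |\tau(x/n)|\le n^d w(x)\text{ for almost all }x\in Q\},\qquad w(x)=A(1+\|x\|)^{-a}.$$

### 1.3. Image degradation models

We observe $X=Ht+N$, where $(Ht)(j)=\sum_k h(k)t(j+k)$. The variables $N(j)$ are independent and identically distributed, with mean zero and variance $\eta^2>0$. The point-spread function $h$ is real, even and summable, so its Fourier transform $\chi$ is real, even and bounded. Put
$$g(x)=\chi(x/n),\qquad \xi=n^{-d}\eta^2 .$$
Two cases are of interest. In both, $c>0$ is fixed.

(i) *Out-of-focus blur.* Here $d\ge1$, $\nu\ge1$, and $h$ is the $\nu$-fold convolution of the probability function proportional to $\rho^{|j_1|+\dots+|j_d|}$, where $1-\rho\sim c/n$. Then
$$g(x)=\prod_{q=1}^d\bigl[1+2\rho(1-\rho)^{-2}\{1-\cos(x_q/n)\}\bigr]^{-\nu}.\tag{1.1}$$

(ii) *Motion blur.* Here $d=1$ and $h$ is the uniform distribution on the $2m-1$ integers $|j|<m$, where $m\sim cn$. With $p=2\pi n/(2m-1)$, which tends to $\pi/c$,
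$$g(x)=\frac{\sin(\pi x/p)}{(2m-1)\sin\{x/(2n)\}}.\tag{1.2}$$

### 1.4. Partial Fourier inversion

For a measurable smoothing set $\Theta=-\Theta\subseteq(-\pi,\pi)^d$ and a finite window $\mathscr R\subset\mathbf Z^d$, the estimator is
$$\hat t_{\mathscr R}(j)=(2\pi)^{-d}\int_\Theta e^{-ij^T\theta}\chi(\theta)^{-1}\sum_{k\in\mathscr R}X(k)e^{ik^T\theta}\,d\theta .$$
It is real by symmetry. Following Hall, we let the window grow, and define the maximum risk
$$M(\Theta)=\sup_{t\in\mathscr C}\ \sup_{j\in\mathbf Z^d}\ \lim_{\mathscr R\uparrow\mathbf Z^d}E\{\hat t_{\mathscr R}(j)-t(j)\}^2 .$$
This is to be compared with the minimax risk
$$M_*=\inf_T\ \sup_{t\in\mathscr C}E\{T-t(0)\}^2,$$
where $T$ ranges over all measurable functions of $X$.

### 1.5. Results

In Theorems 1 and 2 we assume, as Hall does, that $n\to\infty$ and $\xi\to0$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ denote bounds up to constant factors, valid for large $n$ and uniform in all frequencies and indices.

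Define a cut-off $L$ and, for $y\ge2$, an error level $r_y$ by
$$
\begin{aligned}
&\text{(i)}\quad L=\xi^{-1/(2a+4d\nu-d)}, && r_y=\{\xi\,y^{d(4\nu+1)}\}^{1/2};\\
&\text{(ii)}\quad L=\xi^{-1/(2a+1)}, && r_y=\{\xi\,G(y)^2\}^{1/3},\qquad G(y)=\sum_{1\le k\le y}k^{1-a/2}.
\end{aligned}
$$
In both cases put $\ell=\min(L,n)$. Since $G(y)$ is of order $y^{2-a/2}$, $\log y$ or $1$ according as $a<4$, $a=4$ or $a>4$, we have
$$G(y)\gtrsim y^{2-a/2},\qquad G(y)\asymp G(y')\ \text{ if }\ y\asymp y'.\tag{1.3}$$

Hall's rate is $r_L^2$. In case (i) it equals $\xi^{2(a-d)/(2a+4d\nu-d)}$. In case (ii) his rate $s(\xi)$ and his tuning parameters are as follows.

| | $s(\xi)$ | $\alpha(\xi)$ | $\lambda$ |
|---|---|---|---|
| $1<a<4$ | $\xi^{2(a-1)/(2a+1)}$ | $\xi^{(a+2)/(4a+2)}$ | $L$ |
| $a=4$ | $\xi^{2/3}\lvert\log\xi\rvert^{4/3}$ | $(\xi/\lvert\log\xi\rvert)^{1/3}$ | $L$ |
| $a>4$ | $\xi^{2/3}$ | $\xi^{1/3}$ | $\infty$ |

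In every row, $s(\xi)\asymp r_L^2$ and $\alpha(\xi)\asymp\{\xi/G(L)\}^{1/3}$.

We begin with the upper bounds, which do not require Gaussian noise.

**Theorem 1.** (i) *For out-of-focus blur with $a>d$, let $\Theta=\{\theta\in(-\pi,\pi)^d:\max_q|\theta_q|\le L/n\}$. Then*
$$M(\Theta)\lesssim r_\ell^2\le\xi^{2(a-d)/(2a+4d\nu-d)}.$$

(ii) *For motion blur with $a>1$, let $y$ be either $L$ or $\ell$, let $\alpha\asymp\{\xi/G(y)\}^{1/3}$, and define $\Theta$ by*
$$n\Theta=\bigl\{x\in Q:\ \alpha\le|x|\le\lambda,\ \ |x-kp|>\alpha|k|^{(a+2)/2}\bigr\},$$
*where $k$ is the integer nearest to $x/p$, with ties broken towards zero. Then $M(\Theta)\lesssim r_y^2$. In particular, Hall's choice $\alpha=\alpha(\xi)$ gives $M(\Theta)=O\{s(\xi)\}$.*

The next theorem gives the matching lower bounds.

**Theorem 2.** *Assume in addition that the noise is Gaussian. Then $M_*\asymp r_\ell^2$ for both kinds of blur. Consequently:*

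(i) *For out-of-focus blur, $\liminf\xi^{-2(a-d)/(2a+4d\nu-d)}M_*>0$ if and only if $L=O(n)$.*

(ii) *For motion blur, $\liminf s(\xi)^{-1}M_*>0$ always holds when $a>4$. When $a=4$ it holds if and only if $|\log\xi|=O(\log n)$, and when $1<a<4$ if and only if $L=O(n)$.*

The optimality of partial Fourier inversion does not depend on the particular forms of $h$ and $w$.

**Theorem 3.** *Let the noise be Gaussian, let $h$ be any real, even, summable function, and define $\mathscr C$ by any positive, even, bounded, measurable $w$. For all $n,\eta>0$ there is a unique $r>0$ such that*
$$r=\int_Q\min\{w,\ \xi/(rg^2)\},$$
*where $\xi/0=\infty$. If $n\Theta=\{x\in Q:w(x)g(x)^2>\xi/r\}$, then*
$$r^2/4\le M_*\le M(\Theta)\le r^2.$$

**Remarks.** (a) Hall states the lower bounds without the conditions in Theorem 2. These conditions are automatic if $\eta$ is bounded away from zero, since then $\xi\gtrsim n^{-d}$ and $L=o(n)$. They cannot be dropped. For example, with out-of-focus blur and $\xi=e^{-n}$, inversion on all frequencies is unbiased and has variance $O(\xi n^{d(4\nu+1)})$. This is $o(\xi^\gamma)$ for every $\gamma<1$.

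In Hall's proof of part (i), the test spectrum is integrated over frequencies beyond $Q$. In part (ii), the final replacement of his index $l$ by $n/2$ does not preserve his constraint (2.19). Theorem 2 gives the correct rate in these ranges as well.

(b) Two items in Hall's statement are read here as they are used in his proofs. First, for $1<a<4$ his display of $s(\xi)$ has exponent $(2a-1)/(2a+1)$. Both of his proofs use $2(a-1)/(2a+1)$, and Theorem 2 confirms that value. Second, the condition on $|x-kp|$ is imposed at the nearest multiple of $p$. Imposed for all $k\ne0$, it would leave $\Theta$ empty, because $|k|^{(a+2)/2}$ outgrows $|k|$. Section 1.3 likewise adjusts his formulae so that $\rho<1$, $\sum h(j)=1$ and $\chi$ is the transform of $h$.

(c) The change of rate at $a=4$ is the change from divergence to convergence of $\sum k^{1-a/2}$. The $k$th term measures the cost of the $k$th zero of $g$.

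### 1.6. Alternative models and related literature

The model, the rates $r_L^2$ and the form of the smoothing sets are Hall's. So are the bias and variance formulae and the division of the frequency axis into periods, which we rederive. Lower bounds from two hypotheses go back to Le Cam (1973), among others.

The closest general theory is that of Ibragimov and Khas'minskii (1984), Donoho and Liu (1991) and Donoho (1994). They show that, for a linear functional on a convex class in Gaussian noise, affine estimators are nearly minimax and the difficulty is governed by a hardest one-dimensional subproblem. Polyanskiy and Wu (2019) give a short derivation by convex duality. To obtain Hall's theorems from that theory one must still evaluate a modulus of continuity, which is the maximisation described in Section 1.1, and analyse his zero–one filters.

Our test spectrum comes from this circle of ideas, and we do not claim its form as new. Indeed, $\min(w,V)$ maximises $2f-f^2/V$ over $|f|\le w$, and this is the Lagrangian for the modulus of continuity of a hyperrectangle. The simplification lies in using that function directly, so that neither the modulus nor any duality theorem is needed.

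For integrated squared error, Donoho, Liu and MacGibbon (1990) proved that truncated series estimators are within a factor 4.44 of minimax over hyperrectangles. Theorem 3 is a pointwise counterpart. Johnstone and Raimondo (2004) used their results to express the integrated risk under periodic motion blur, up to constants, as a sum of minima. Hall and Meister (2007) found saturation of rates in density deconvolution when the error characteristic function has zeros. None of these results is used below.

## 2. Proofs

Given $r>0$ and a smoothing set $\Theta$, write $S=n\Theta$ and
$$V=\frac{\xi}{rg^2},\qquad I=\frac1r\int_Q\min(w,V),\qquad J=\frac1r\Bigl(\int_{Q\setminus S}w+\int_SV\Bigr).$$
Clearly $I\le J$.

**Lemma.** *Let $h$ and $w$ be as in Theorem 3. If $J<\infty$, then*
$$M_*\le M(\Theta)\le r^2\max(J,J^2).\tag{2.1}$$
*If the noise is Gaussian, then*
$$M_*\ge r^2I^2\exp\{-(2I/\pi)^{1/2}-I/2\}.\tag{2.2}$$

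**Proof.** Since $J<\infty$, the function $1_\Theta/\chi$ is the Fourier transform of a real square-summable sequence $K$, and $\hat t_{\mathscr R}(j)=\sum_{k\in\mathscr R}K(j-k)X(k)$. As $\mathscr R$ increases, this sum of independent terms converges in mean square and almost surely. The limit is an estimator, so $M_*\le M(\Theta)$. By Parseval's identity its variance is
$$\eta^2\sum_kK(k)^2=\xi\int_Sg^{-2}=r\int_SV,$$
and its mean is $(2\pi)^{-d}\int_\Theta e^{-ij^T\theta}\tau(\theta)\,d\theta$. Its absolute bias is therefore at most $\int_{Q\setminus S}w$. Denote this integral by $r\beta$, so that $0\le\beta\le J$. The mean squared error is at most $r^2(\beta^2+J-\beta)\le r^2\max(J,J^2)$, which proves (2.1).

For (2.2), put $f=\min(w,V)$ and let $t$ have Fourier transform $n^df(n\theta)$. Since $f$ is even and $0\le f\le w$, both $t$ and $-t$ belong to $\mathscr C$. Moreover $t(0)=\int_Qf=rI$. Since $fg^2\le\xi/r$, the blurred image $b=Ht$ satisfies
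$$\sigma^2:=\eta^{-2}\sum_jb(j)^2=\xi^{-1}\int_Qf^2g^2\le r^{-1}\int_Qf=I .$$

Let $E_0$ denote expectation when $X=N$. Under that law, $Z=\eta^{-2}\sum_jb(j)X(j)$ is normal with mean zero and variance $\sigma^2$. Relative to it, the laws of $\pm b+N$ have densities $\exp(\pm Z-\sigma^2/2)$. This is the usual Gaussian likelihood ratio. It extends from finite windows to $\mathbf Z^d$ because the finite-window ratios form a martingale with second moments at most $e^{\sigma^2}$.

Both densities are at least $\exp(-|Z|-\sigma^2/2)$. So for any estimator $T$, the average of the risks at $t$ and $-t$ is at least
$$E_0\Bigl[\tfrac12\{(T-rI)^2+(T+rI)^2\}\,e^{-|Z|-\sigma^2/2}\Bigr]\ge r^2I^2\exp(-E_0|Z|-\sigma^2/2).$$
Here we used $\frac12\{(T-rI)^2+(T+rI)^2\}\ge r^2I^2$ and Jensen's inequality. As $E_0|Z|=(2\sigma^2/\pi)^{1/2}$ and $\sigma^2\le I$, this proves (2.2). $\square$

**Proof of Theorem 1.** Take $r=r_\ell$ in part (i) and $r=r_y$ in part (ii). By (2.1), it suffices to show that $J\lesssim1$. In both parts,
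$$\int_{Q\cap\{\|x\|>L\}}w\lesssim r_\ell\le r.\tag{2.3}$$
Indeed, the region is empty unless $L<\pi n\sqrt d$. In that event $L\asymp\ell$, and the integral is $\lesssim L^{d-a}\lesssim r_L\asymp r_\ell$, by the definition of $r_y$ and (1.3).

(i) On $Q$ we have $1-\cos(x_q/n)\asymp x_q^2/n^2$. Since $\xi/r=r\ell^{-d(4\nu+1)}$, formula (1.1) gives
$$V(x)\asymp r\ell^{-d}\prod_{q=1}^d\Bigl(\frac{1+x_q^2}{\ell^2}\Bigr)^{2\nu}.\tag{2.4}$$
As $S\subseteq[-\pi\ell,\pi\ell]^d$, it follows that $\int_SV\lesssim r$. By (2.3), also $\int_{Q\setminus S}w\lesssim r$.

(ii) The choices of $r$ and $\alpha$ give
$$\xi/r\asymp\alpha^2,\qquad \alpha G(y)\asymp r,\qquad \alpha\to0.$$
Apart from endpoints, $Q$ is the union of the cells $Q_k=\{x:|x-kp|<p/2\}$, $|k|<m$. On $Q_k$ write $u=|x-kp|$. Applying $\sin z\asymp z$, $0\le z\le\pi/2$, to the numerator and denominator of (1.2), we get $|g(x)|\asymp u/|x|$. Hence, with $\varepsilon_k=\alpha|k|^{(a+2)/2}$,
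$$w\asymp|k|^{-a},\qquad V\asymp|k|^{-a}\,\varepsilon_k^2/u^2\qquad\text{on }Q_k,\ k\ne0.\tag{2.5}$$
For $k\neq0$ and large $n$, a point of $Q_k\cap[-\lambda,\lambda]$ belongs to $S$ exactly when $u>\varepsilon_k$. These points therefore contribute to $rJ$ at most a constant multiple of
$$|k|^{-a}\int_0^\infty\min(1,\varepsilon_k^2/u^2)\,du=2\alpha|k|^{1-a/2}.$$
These contributions sum to $O\{\alpha G(\ell)\}$: if $\lambda=L$, only cells with $|k|\lesssim\ell$ occur, and if $\lambda=\infty$, the series converges. On $Q_0$ we have $w\asymp1$ and $V\asymp\alpha^2$, so this cell contributes $O(\alpha+\alpha^2)$. The points with $|x|>\lambda$ are covered by (2.3). Altogether $rJ\lesssim\alpha G(y)+r\lesssim r$. $\square$

**Proof of Theorem 2.** Take $r=r_\ell$ and the smoothing sets of Theorem 1, with $y=\ell$ and $\alpha=\{\xi/G(\ell)\}^{1/3}$ in part (ii). We have just shown that $I\le J\lesssim1$ and $M_*\lesssim r^2$. By (2.2), it remains to show that $I\gtrsim1$.

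(i) Consider the cube $[\ell/2,\ell]^d\subset Q$. There $V\gtrsim r\ell^{-d}$, by (2.4). There also $w\gtrsim\ell^{-a}\ge r\ell^{-d}$, because $r\le r_L=L^{d-a}\le\ell^{d-a}$. Integrating $\min(w,V)$ over the cube gives $rI\gtrsim r$.

(ii) Let $1\le k\le\min(\ell,m-1)$. By (1.3),
$$\varepsilon_k^3\le\xi\,\ell^{3(a+2)/2}/G(\ell)\lesssim\xi\,\ell^{2a+1}\le1 .$$
So the interval $\{x\in Q_k:u\le\varepsilon_k\}$ has length $\asymp\varepsilon_k$. On this interval $\min(w,V)\gtrsim k^{-a}$, by (2.5). Summing over $k$ and using $\min(\ell,m-1)\asymp\ell$, we obtain
$$rI\gtrsim\sum_kk^{-a}\varepsilon_k\asymp\alpha G(\ell)=r.$$

Thus $M_*\asymp r_\ell^2$ in both cases, and $\liminf M_*/r_L^2>0$ if and only if $r_\ell\asymp r_L$. In case (i), and in case (ii) with $a<4$, this means $\ell\asymp L$. In case (ii) with $a=4$ it means $\log\ell\asymp\log L$, and with $a>4$ it always holds. These are the stated conditions. $\square$

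**Proof of Theorem 3.** As a function of $r$, the quantity $I=\int_Q\min\{w/r,\ \xi/(r^2g^2)\}$ is continuous and decreases strictly from $\infty$ to $0$. So $I=1$ for exactly one $r$. For this $r$ the stated set is $S=\{V<w\}$, whence $J=I=1$. The lemma now gives the result, since $\exp\{-(2/\pi)^{1/2}-1/2\}>1/4$. $\square$

## References

DONOHO, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* **22** 238–270.

DONOHO, D. L. and LIU, R. C. (1991). Geometrizing rates of convergence, III. *Ann. Statist.* **19** 668–701.

DONOHO, D. L., LIU, R. C. and MACGIBBON, B. (1990). Minimax risk over hyperrectangles, and implications. *Ann. Statist.* **18** 1416–1437.

HALL, P. (1990). Optimal convergence rates in signal recovery. *Ann. Probab.* **18** 887–900.

HALL, P. and MEISTER, A. (2007). A ridge-parameter approach to deconvolution. *Ann. Statist.* **35** 1535–1558.

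IBRAGIMOV, I. A. and KHAS'MINSKII, R. Z. (1984). On the nonparametric estimation of a value of a linear functional in the Gaussian white noise. *Teor. Veroyatnost. i Primenen.* **29** 19–32.

JOHNSTONE, I. M. and RAIMONDO, M. (2004). Periodic boxcar deconvolution and Diophantine approximation. *Ann. Statist.* **32** 1781–1804.

LE CAM, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.* **1** 38–53.

POLYANSKIY, Y. and WU, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
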